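# Relaxed Boundary Smoothing Splines with Infinite Order Endpoint Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed boundary smoothing spline of order $m\ge2$ weights its roughness penalty by $t^\alpha(1-t)^\alpha$. This paper determines how well it estimates the regression function at an endpoint, for $0\le\alpha<2m-\frac12$ and designs following a smooth positive density. If $2m-\alpha$ is rational and its numerator in lowest terms is less than $m$, then the suitably tuned endpoint estimate attains the minimax rate over Hölder classes of every order $s\ge1$. The cubic case $m=2$ with $\alpha=3$ is an example. For every other exponent in the range, including $\alpha=0$ and Oehlert's choice $\alpha=m$, the rate stops improving at $s=m$. The moments and the variance of the equivalent kernel are found in closed form. No weight makes the gain uniform near the endpoint.

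*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Splines, boundary effects, saturation, equivalent kernel, Mellin transform.

## 1. Introduction and summary

Suppose that $y_i=\mu(x_i)+\varepsilon_i$ is observed at points $0<x_1<\dots<x_n<1$, with uncorrelated errors of mean zero and variance $\sigma^2>0$. For an integer $m\ge2$, let $g_\lambda$ minimize

$$\frac1n\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\lambda\int_0^1w(t)\big(g^{(m)}(t)\big)^2dt,\qquad w(t)=t^\alpha(1-t)^\alpha. \tag{1.1}$$

The exponent $\alpha=0$ gives the ordinary smoothing spline, whose boundary bias was analyzed by Rice and Rosenblatt (1983). Oehlert (1992) introduced the weight and chose $\alpha=m$. For $m\ge4$ and equally spaced data, he obtained an integrated mean squared error of order $n^{-4m/(4m+1)}$ for every $\mu$ with $2m$ square integrable derivatives. He also observed that the estimator saturates there: further derivatives do not help.

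An integrated criterion does not say what the weight accomplishes at the boundary itself. Yet $\mu(0)$ is sometimes the quantity wanted, as when one estimates a jump at a known cutoff. We ask how good an estimate $g_\lambda(0)$ is, and which exponent is best for it.

Earlier pointwise theory suggests a modest answer. Silverman (1984) and Messer and Goldstein (1993) found equivalent kernels for ordinary splines, including their form near the boundary. These have order $2m$ in the interior and order $m$ at an endpoint. Abramovich and Grinshtein (1999) and Wang, Du and Shen (2013) treated smooth positive weights, for which the interior order is again $2m$. One might thus hope that a good exponent raises the endpoint order from $m$ to $2m$. In fact the endpoint order is either $m$ or infinite.

A formal calculation shows why. For a design density $p$, put

$$Lu=(-1)^mp^{-1}\big(wu^{(m)}\big)^{(m)}.$$

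The mean of $g_\lambda$ should be close to $\mu-\lambda L\mu+\lambda^2L^2\mu-\cdots$. When $\alpha=m$, the value $L\mu(0)$ is a nonzero multiple of $\mu^{(m)}(0)$. When $\alpha=m+1$, the operator $L$ takes every smooth function to a smooth function which vanishes at 0, so every correction term vanishes there.

We assume throughout that $p$ is positive and infinitely differentiable on $[0,1]$, with distribution function $F$. The design is fixed, and its empirical distribution $F_n$ satisfies, for a constant $A$ and all $n$ and $t\in(0,1)$,

$$d_n:=\sup|F_n-F|\le An^{-1/2},\qquad F_n\big((0,t]\big)\le At,\qquad F_n\big([1-t,1)\big)\le At. \tag{1.2}$$

This holds for $x_i=F^{-1}((2i-1)/2n)$. For a random sample of size $n$ from $p$, it holds with probability arbitrarily near one when $A$ is large [Dvoretzky, Kiefer and Wolfowitz (1956); Daniels (1945)].

For $s\ge1$, let $\ell$ be the largest integer less than $s$. The Hölder class $\Sigma(s)$ consists of the functions on $[0,1]$ with $|\mu^{(j)}|\le1$ for $j\le\ell$ and $|\mu^{(\ell)}(t)-\mu^{(\ell)}(t')|\le|t-t'|^{s-\ell}$. The minimax rate at a point is $n^{-2s/(2s+1)}$ [Stone (1980)]. Write

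$$R_n(\lambda,s)=\sup_{\mu\in\Sigma(s)}E\big(g_\lambda(0)-\mu(0)\big)^2,\qquad\beta=2m-\alpha .$$

Call $\alpha$ *exceptional* if $q\beta\in\{1,\dots,m-1\}$ for some positive integer $q$. Thus $m+1$ is always exceptional, while $0$ and $m$ never are.

**Theorem 1.** *Let $m\ge2$, $0\le\alpha<2m-\frac12$ and $s\ge1$, and assume* (1.2). *Put $s^*=s$ if $\alpha$ is exceptional and $s^*=\min(s,m)$ otherwise. Then, as $n\to\infty$,*

$$\inf_{\lambda>0}R_n(\lambda,s)\asymp n^{-2s^*/(2s^*+1)},$$

*and this order is attained by $\lambda\asymp n^{-\beta/(2s^*+1)}$.*

The negative half of Theorem 1 comes from an exact description of the equivalent kernel. Define the endpoint bandwidth $b$ by $\lambda=p(0)b^\beta$.

**Theorem 2.** *Let $m\ge2$ and $0\le\alpha<2m-\frac12$, and assume* (1.2). *Suppose that $b\to0$ and $d_n/b\to0$. Then*

$$g_\lambda(0)=\frac1{nbp(0)}\sum_iK_n(x_i/b)\,y_i,$$

*where $K_n\to K$ locally uniformly on $(0,\infty)$. The continuous function $K$ is determined by*

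$$M(z):=\int_0^\infty t^zK(t)\,dt=\beta^{2mz/\beta}\,\frac{\Gamma(1+z/\beta)\prod_{j=1}^m\Gamma\big((j+z)/\beta\big)}{\Gamma(m/\beta)\prod_{j=1}^{m-1}\Gamma\big((j-z)/\beta\big)},\qquad\operatorname{Re}z\ge-\tfrac12. \tag{1.3}$$

*For $\mu\in C^m[0,1]$,*

$$Eg_\lambda(0)-\mu(0)=b^m\left(\frac{M(m)}{m!}\mu^{(m)}(0)+o(1)\right),\qquad\operatorname{Var}g_\lambda(0)=\frac{\sigma^2(V+o(1))}{nbp(0)},$$

*where, with the value at $\beta=1$ defined by continuity,*

$$V=\int_0^\infty K^2=\frac{\pi(\beta-1)}{\beta^{2m/\beta}\,\Gamma(m/\beta)^2\sin(\pi/\beta)}. \tag{1.4}$$

The positive zeros of $M$ are the numbers $j+l\beta$, for integers $1\le j\le m-1$ and $l\ge0$. Hence $M(m)=0$ exactly when $\alpha$ is exceptional, and in that case $M$ vanishes at every positive integer.

The gain cannot be made uniform near the endpoint, even with a weight of arbitrary shape which depends on $n$.

**Theorem 3.** *Let $m\ge2$, assume* (1.2), *and take $\mu(t)=t^m/m!$. There are $c>0$ and $n_0$, depending only on $m,\sigma,p$ and $A$, with the following property. If $n\ge n_0$, $\lambda>0$, and $w$ in* (1.1) *is any positive measurable function with $w$ and $1/w$ locally bounded on $(0,1)$, then*

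$$\max_{x_i\le n^{-1/(2m+1)}}E\big(g_\lambda(x_i)-\mu(x_i)\big)^2\ge c\,n^{-2m/(2m+1)}.$$

In short, Oehlert's exponent leaves the endpoint rate where the ordinary spline had it, and raising the exponent by one removes saturation at that point altogether. The proofs are in Section 2. Section 3 works out the cubic case.

Bias can also be reduced by changing the estimator. The correction of Eubank and Speckman (1991) restores the order $2m$ by fitting polynomials to the residuals. Boosting iterates the smoother [Bühlmann and Yu (2003)], and a local polynomial of high enough degree attains the minimax rate for any given $s$. In Theorem 1, by contrast, one penalty of fixed order serves every $s$, and only $\lambda$ changes. Kernels with all moments zero are themselves classical. Stieltjes (1894) gave the example $e^{-t^{1/4}}\sin t^{1/4}$ on the half line, and Devroye (1992) discusses the statistical use of infinite order kernels. To our knowledge, it has not been noticed that a smoothing spline can produce one.

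## 2. Proofs of theorems

We first represent $g_\lambda(0)$ by a discrete Green's function and bound that function by an energy argument of Caccioppoli type. These bounds justify the formal expansion of Section 1. They also give a limiting kernel, which we identify from a difference equation for its Mellin transform. Three lemmas are proved at the end of the section.

The letters $c$ and $C$ denote positive constants independent of $n$ and $\lambda$. Except in the proof of Theorem 3, $w=\rho^\alpha$ with $\rho(t)=t(1-t)$. Since $\beta>\frac12$, we may fix $\theta$ with

$$\max(0,1-\beta)<\theta<\tfrac12 .$$

Integrating (1.2) over level sets gives

$$\int\phi\,dF_n\le A\int_0^1\phi\,dt\qquad\text{for monotone }\phi\ge0. \tag{2.1}$$

Put

$$\langle g,u\rangle_n=\int gu\,dF_n,\qquad J(g,u)=\int_0^1wg^{(m)}u^{(m)},\qquad B(g,u)=\langle g,u\rangle_n+\lambda J(g,u),$$

and $\|g\|_n^2=\langle g,g\rangle_n$. Let $W$ consist of the functions on $(0,1)$ with $g^{(m-1)}$ locally absolutely continuous and $J(g,g)<\infty$. For $n\ge m$ this is a Hilbert space with inner product $B$, and $g_\lambda$ is characterized by

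$$B(g_\lambda,u)=\langle y,u\rangle_n,\qquad u\in W. \tag{2.2}$$

By minimality, $g_\lambda$ is a polynomial of degree less than $m$ on $(0,x_1]$. This defines $g_\lambda(0)$.

The least value of $J$ among interpolants of a vector $v$ is $\langle Qv,v\rangle_n$, for a symmetric nonnegative definite matrix $Q$. The fitted values are $Sy$, where $S=(I+\lambda Q)^{-1}$, and $g_\lambda$ is their minimal interpolant. Thus $g_\lambda(0)=v_0'Sy$, where neither $v_0$ nor $Q$ depends on $\lambda$. It follows that

$$\operatorname{Var}g_\lambda(0)\ \text{ is nonincreasing in }\lambda. \tag{2.3}$$

Evaluation at 0 is not a bounded functional on $W$ when $\beta\le1$, which includes the case $m=2$, $\alpha=3$. We therefore restrict the test functions. Call $u\in W$ *admissible* if $u^{(m)}(t)=O(t^{1-m})$ as $t\to0$. Then $u(0)=\lim_{t\to0}u(t)$ exists, and $t^ju^{(j)}(t)\to0$ for $1\le j<m$. Let

$$\Phi_a(\tau)=\tau^{-\theta}(1+\tau)^{-a},$$

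and let $C_0$ be the constant in Lemma 1.

**Proposition 1.** *Suppose that $2C_0d_n\le b\le\frac14$. There is a function $k$ on $(0,1)$, with locally square integrable $m$th derivative, such that $g_\lambda(0)=\langle k,y\rangle_n$ and*

$$B(k,u)=u(0)\qquad\text{for all admissible }u, \tag{2.4}$$

*the integral converging absolutely. For every $a>0$ and $0\le j<m$,*

$$\rho(t)^j|k^{(j)}(t)|\le C_a\big\{b^{-1}\Phi_a(t/b)+b^a(1-t)^{-\theta}\big\}. \tag{2.5}$$

**Proof.** Fix a smooth $\psi$ which equals $(-t)^{m-1}/(m-1)!$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Put $\psi_b(t)=b^{m-1}\psi(t/b)$ and $\kappa=(-1)^m\psi_b^{(m)}$. Then $\kappa$ is supported in $[b/2,b]$ and $|\kappa|\le C/b$. For admissible $u$, integration by parts gives

$$u(0)=\int\kappa u-\int\psi_bu^{(m)}. \tag{2.6}$$

Let $k_0$ solve $\lambda wk_0^{(m)}=-\psi_b$ and vanish on $[b,1)$. On $(0,b]$,

$$t^m|k_0^{(m)}(t)|\le Cb^{-1}(t/b)^{\beta-1}\le Cb^{-1}(t/b)^{-\theta}.$$

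Integrating from $b$ gives the same final bound for $t^j|k_0^{(j)}|$, $j<m$. By (2.1), $\|k_0\|_n^2\le C/b$.

On $[b/2,b]$ we have $\lambda w\asymp b^{2m}$, so Lemma 1 gives $\int_{b/2}^bu^2\le CB(u,u)$ for $u\in W$. The functional $u\mapsto\int\kappa u-\langle k_0,u\rangle_n$ therefore has norm at most $Cb^{-1/2}$ on $W$. Let $k_1\in W$ represent it, so that $B(k_1,k_1)\le C/b$, and set $k=k_0+k_1$. Then (2.4) follows from (2.6).

Let $\tilde k\in W$ agree with $k$ on $[x_1,1)$ and be a polynomial of degree less than $m$ on $(0,x_1]$. Since $g_\lambda^{(m)}=0$ on $(0,x_1)$, equations (2.4) and (2.2) give

$$g_\lambda(0)=B(k,g_\lambda)=B(\tilde k,g_\lambda)=\langle k,y\rangle_n .$$

We prove (2.5) on three intervals in turn. Lemma 1 gives $|k_1^{(j)}(b)|\le Cb^{-j-1}$ for $j<m$. Lemma 2 then applies to a constant multiple of $bk_1(b\tau)$. Together with the bounds on $k_0$, this proves (2.5) on $(0,b]$.

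Next define

$$\mathcal E(r)=\int_{(r,1)}k^2\,dF_n+\lambda\int_r^1w\,(k^{(m)})^2,$$

so that $\mathcal E(b)\le B(k_1,k_1)\le C/b$. For $b\le r\le\frac14$, let $I=[r,2r]$ and $h=r(b/r)^{\beta/(2m)}$. Then $b\le h\le r$, and $\lambda w\asymp h^{2m}$ on $I$. By Lemma 1,

$$h^{2j}\int_I(k^{(j)})^2\le C\mathcal E(r)\quad(j\le m),\qquad h^{2j+1}\sup_I|k^{(j)}|^2\le C\mathcal E(r)\quad(j<m). \tag{2.7}$$

Choose a smooth $\eta$ with $0\le\eta\le1$ and $|\eta^{(i)}|\le Cr^{-i}$ for $i\le m$, equal to 0 on $(0,r]$ and to 1 on $[2r,1)$. By (2.4), $B(k,\eta k)=0$. Leibniz's rule, the Cauchy–Schwarz inequality and (2.7) yield

$$\mathcal E(2r)\le Ch^{2m}\sum_{j<m}r^{j-m}\int_I|k^{(m)}k^{(j)}|\le C\sum_{j<m}(h/r)^{m-j}\,\mathcal E(r)\le C(b/r)^{\beta/(2m)}\mathcal E(r).$$

Iterate this along $r=2^lb$. The factors tend to zero with $l$, and $\mathcal E$ is nonincreasing. Hence, for every $a$,

$$\mathcal E(r)\le C_ab^{-1}(b/r)^a,\qquad b\le r\le\tfrac12 .$$

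Since $h\ge b$ and $a$ is arbitrary, the second part of (2.7) proves (2.5) on $[b,\frac12]$.

Finally, these bounds show that $\int_{1/2}^1w(k^{(m)})^2$ and the values $k^{(j)}(\frac12)$, $j<m$, are $O(b^a)$ for every $a$. Lemma 2, applied to a multiple of $k(1-\tau/2)$, proves (2.5) on $[\frac12,1)$. □

Both terms on the right of (2.5) are monotone. Using (2.1) and $\tau^s\Phi_a(\tau)\le\Phi_{a-s}(\tau)$, we obtain for every $s\ge0$

$$\int t^s|k|\,dF_n\le C_sb^s,\qquad\|k\|_n^2\le C/b,\qquad\int_0^1\big(|k|+\rho|k'|\big)\,dt\le C. \tag{2.8}$$

The variance of $g_\lambda(0)$ is $\sigma^2\|k\|_n^2/n$, and its bias is $\langle k,\mu\rangle_n-\mu(0)$. By (2.4), the bias is zero for polynomials of degree less than $m$.

**Proposition 2.** *Suppose that $2C_0d_n\le b\le\frac14$. Uniformly over $\Sigma(s)$, the bias is $O(b^{\min(s,m)})$. If $\alpha$ is exceptional, it is also $O(b^s+d_n)$.*

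**Proof.** The first bound follows from Taylor's theorem and (2.8). For the second, subtract from $\mu$ its Taylor polynomial of degree $\ell$ at 0. The remainder contributes $O(b^s)$ by (2.8). The polynomial has bounded coefficients, so it suffices to treat one fixed $f\in C^\infty[0,1]$.

Let $\mathcal C_\gamma=\{\rho^\gamma\phi:\phi\in C^\infty[0,1]\}$. Differentiation maps $\mathcal C_\gamma$ into $\mathcal C_{\gamma-1}$, and it maps $\mathcal C_0$ into itself. Consequently

$$L\mathcal C_0\subset\mathcal C_{m-\beta},\qquad L\mathcal C_\gamma\subset\mathcal C_{\gamma-\beta}.$$

Choose $q$ with $q\beta\in\{1,\dots,m-1\}$. Then $L^jf\in\mathcal C_{m-j\beta}$ for $1\le j\le q$, and all these exponents are at least 1. The last exponent is an integer, so $L^qf\in\mathcal C_0$ and the cycle begins again. Thus for every $j\ge1$ there is $\gamma_j\ge1$ such that

$$w\,(L^{j-1}f)^{(m)}\in\mathcal C_{m+\gamma_j},\qquad L^jf\in\mathcal C_{\gamma_j}. \tag{2.9}$$

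In particular, $|L^jf|\le C\rho$ and $|(L^jf)'|\le C$, with constants depending on $j$ and $f$.

Set $u=\sum_{j=0}^{N-1}(-\lambda L)^jf$. By (2.9), $u$ is admissible and $u(0)=f(0)$. Integrating by parts $m$ times gives $J(k,u)=\int k\,Lu\,dF$. Indeed, the boundary terms $k^{(j)}(wu^{(m)})^{(m-1-j)}$ are $O(\rho^{2-\theta})$ by (2.5) and (2.9). Equation (2.4) now reads

$$f(0)=\langle k,u\rangle_n+\lambda\int k\,Lu\,dF.$$

Since $u+\lambda Lu=f-(-\lambda L)^Nf$, it follows that

$$\langle k,f\rangle_n-f(0)=(-\lambda)^N\langle k,L^Nf\rangle_n+\int k\,\lambda Lu\;d(F_n-F). \tag{2.10}$$

Take $N\ge s/\beta$. The first term on the right is $O(b^s)$ by (2.8). After an integration by parts, the second is bounded by

$$d_n\int_0^1|(k\,\lambda Lu)'|\le Cd_n\int_0^1\big(|k|+\rho|k'|\big)\le Cd_n.\qquad\square$$

**Proof of Theorem 2.** Put $K_n(\tau)=bp(0)k(b\tau)$, and let $\nu_n$ give mass $1/(nbp(0))$ to each point $x_i/b$. Since $b\to0$ and $d_n/b\to0$, the measures $\nu_n$ converge vaguely to Lebesgue measure on $(0,\infty)$.

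By (2.5) with $j=0,1$ and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $K_n$ converges locally uniformly. Let $K$ be such a limit. Then $|K|\le C_a\Phi_a$ for every $a$. Along this subsequence,

$$\int K_n\phi\,d\nu_n\to\int_0^\infty K\phi,\qquad\int K_n^2\,d\nu_n\to\int_0^\infty K^2 \tag{2.11}$$

for every continuous $\phi$ on $[0,\infty)$ of polynomial growth. Indeed, (2.1), (2.5) and $2\theta<1$ make the contributions of small and large $\tau$ uniformly negligible.

The function $M(z)=\int_0^\infty\tau^zK(\tau)\,d\tau$ is holomorphic for $\operatorname{Re}z>\theta-1$, and it is bounded on closed vertical strips there. Taking $u=t^j$ in (2.4) and using (2.11), we find

$$M(0)=1,\qquad M(1)=\dots=M(m-1)=0. \tag{2.12}$$

Next take $u(t)=U(t/b)$, with $U$ smooth and compactly supported in $(0,\infty)$. For small $b$, integration by parts turns (2.4) into

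$$\int K_nU\,d\nu_n+(-1)^m\int K_n\big(\tau^\alpha(1-b\tau)^\alpha U^{(m)}\big)^{(m)}d\tau=0.$$

In the limit,

$$\int_0^\infty K\,\big\{U+(-1)^m(\tau^\alpha U^{(m)})^{(m)}\big\}\,d\tau=0.$$

This extends to $U=\tau^z$ for $\operatorname{Re}z>\beta$. To see this, multiply $\tau^z$ by cutoffs $\chi_l$ which equal 1 on $[1/l,l]$ and have $\tau^i\chi_l^{(i)}$ bounded uniformly in $l$, and use dominated convergence. We obtain

$$M(z)=(-1)^{m-1}P(z)M(z-\beta),\qquad P(z)=\prod_{j=0}^{m-1}(z-j)\prod_{j=1}^m(z-\beta+j). \tag{2.13}$$

By Lemma 3, $M$ is given by (1.3). The Mellin transform is injective, so $K$ does not depend on the subsequence, and the whole sequence converges.

For $\mu\in C^m[0,1]$ and any $\delta>0$, the remainder after the Taylor polynomial of degree $m$ is at most $\delta t^m+C_\delta t^{m+1}$. The bias formula therefore follows from (2.8) and (2.11). The variance formula, with $V=\int K^2$, is the second part of (2.11).

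It remains to evaluate $V$. If $z=-\frac12+i\xi$, then $|M(z)|^2=M(z)M(-1-z)$. In this product all but four of the gamma functions involving $z$ cancel. The reflection formula gives

$$
\begin{aligned}
\beta^{2m/\beta}\Gamma(m/\beta)^2|M(z)|^2&=\Gamma\Big(1+\frac z\beta\Big)\Gamma\Big(-\frac z\beta\Big)\Gamma\Big(\frac{1+z}\beta\Big)\Gamma\Big(1-\frac{1+z}\beta\Big)\\
&=\frac{2\pi^2}{\cosh(2\pi\xi/\beta)-\cos(\pi/\beta)}.
\end{aligned}
$$

By Plancherel's theorem, $V=(2\pi)^{-1}\int|M(-\frac12+i\xi)|^2d\xi$. The integral

$$\int_{-\infty}^\infty\frac{dv}{\cosh v-\cos\omega}=\frac{2(\pi-\omega)}{\sin\omega},\qquad0<\omega<2\pi,$$

now yields (1.4). □

**Proof of Theorem 1.** Take $b\asymp n^{-1/(2s^*+1)}$. Since $s^*\ge1$, we have $d_n/b\to0$. Proposition 2 and (2.8) give

$$R_n(\lambda,s)\le C\{b^{2s^*}+n^{-1}+(nb)^{-1}\},$$

which is the upper bound.

For the lower bound, write $g_\lambda(0)=\langle k,y\rangle_n$, where for general $\lambda$ we regard $k$ just as a vector. Fix a smooth $\phi$ with $0\le\phi\le1$ and $\phi(0)=1$, vanishing on $[1,\infty)$. For a small $c$ and all $\delta<1$, the function $c\delta^s\phi(t/\delta)$ belongs to $\Sigma(s)$. By (1.2) and the Cauchy–Schwarz inequality, its absolute bias is at least

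$$c\delta^s\big(1-(A\delta)^{1/2}\|k\|_n\big). \tag{2.14}$$

Either this is at least $c\delta^s/2$, or the variance is at least $\sigma^2/(4An\delta)$. The choice $\delta=n^{-1/(2s+1)}$ proves the lower bound whenever $s^*=s$.

Suppose finally that $\alpha$ is not exceptional and $s>m$, so that $M(m)\ne0$ and $t^m/m!\in\Sigma(s)$. Put $b_*=n^{-1/(2m+1)}$. If the lower bound failed, there would be a sequence of smoothing parameters with risk $o(b_*^{2m})$. After passing to a subsequence, one of three cases holds.

(i) $b\le b_*$. By (2.3) and Theorem 2, the variance is at least $c/(nb_*)=cb_*^{2m}$.

(ii) $b>b_*$ and $b\to0$. By Theorem 2, the squared bias for $t^m/m!$ is at least $cb_*^{2m}$.

(iii) $b\ge b_0$ for a fixed $b_0\in(0,\frac14]$. By (2.3), and (2.8) at $b_0$, the norm $\|k\|_n$ is bounded. Then (2.14), with a small fixed $\delta$, keeps the risk away from zero.

Each case gives a contradiction. □

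**Proof of Theorem 3.** The space $W$, equation (2.2) and the matrices $Q$ and $S$ are defined as before. Put

$$r=n^{-1/(2m+1)},\qquad I=[r/2,r],\qquad g=Eg_\lambda .$$

We may assume that $|g(x_i)-\mu(x_i)|\le c_0r^m$ for all $x_i\le r$, with $c_0$ a small constant, since otherwise the bias gives the result.

Because $d_n=o(r)$, for large $n$ the interval $I$ contains $m+1$ design points separated by at least $cr$. The $m$th divided difference of $g$ at these points is at least $1/m!-Cc_0\ge1/(2\,m!)$. It is also at most $C\Lambda/r$, where $\Lambda=\int_I|g^{(m)}|$. Hence $\Lambda\ge cr$.

Let $u_\tau(t)=(\tau-t)_+^{m-1}/(m-1)!$. The function $u=(-1)^m\int_Ig^{(m)}(\tau)u_\tau\,d\tau$ vanishes on $[r,1)$, is bounded by $\Lambda r^{m-1}$, and satisfies $u^{(m)}=g^{(m)}1_I$. Taking expectations in (2.2) gives

$$\lambda\int_Iw\,(g^{(m)})^2=\langle\mu-g,u\rangle_n\le C\Lambda r^{2m}.$$

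Now put $\varphi=\Lambda^{-1}\int_I|g^{(m)}(\tau)|u_\tau\,d\tau$. This vanishes on $[r,1)$ and is at least $cr^{m-1}$ on $(0,r/4]$. Therefore

$$\lambda\langle Q\varphi,\varphi\rangle_n\le\lambda J(\varphi,\varphi)\le Cr^{2m}/\Lambda\le Cr^{2m-1}\le C\|\varphi\|_n^2 .$$

Since $\|\varphi\|_n^4\le\langle S\varphi,\varphi\rangle_n\langle S^{-1}\varphi,\varphi\rangle_n$, it follows that $\|S\varphi\|_n\ge c\|\varphi\|_n$. The matrix $S$ is symmetric and $\varphi$ vanishes beyond $r$, so

$$\sum_{x_i\le r}\operatorname{Var}g_\lambda(x_i)=\sigma^2\sum_{x_i\le r}\sum_{l=1}^nS_{il}^2\ge\sigma^2\frac{\|S\varphi\|_n^2}{\|\varphi\|_n^2}\ge c .$$

There are at most $Anr$ terms on the left. One of them is at least $c/(Anr)$, which has the required order. □

**Remark 1.** For exceptional $\alpha$, a data-driven $\lambda$ attains the rate $(\log n/n)^{2s/(2s+1)}$ over $\Sigma(s)$ simultaneously for all $s\ge1$, provided the errors are independent and normal and $\sigma$ is known. The method is that of Lepski (1990).

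Let $b$ range over the powers of 2 in $[n^{-1/3},\frac14]$. Write $Z_b=g_\lambda(0)$ and $\tau_b=C_1(\log n/(nb))^{1/2}$. By (2.8), we can choose $C_1$, independently of $s$, so that $|Z_b-EZ_b|\le\tau_b$ for all such $b$ outside an event of probability $O(n^{-3})$. Let $\hat b$ be the largest $b$ such that $|Z_b-Z_{b'}|\le4\tau_{b'}$ for all $b'\le b$.

By Proposition 2, for large $n$ there is a grid point $b_s\asymp(\log n/n)^{1/(2s+1)}$ such that the absolute bias is at most $\tau_b$ whenever $b\le b_s$. Outside the above event we then have $\hat b\ge b_s$, and so $|Z_{\hat b}-\mu(0)|\le6\tau_{b_s}$. The event itself contributes $o(n^{-1})$ to the risk by the Cauchy–Schwarz inequality, because (2.8) gives $E\max_b(Z_b-\mu(0))^4=O(\log n)$.

**Remark 2.** Suppose that $\alpha$ is an integer with $m<\alpha<2m$, and that $p$ and $\mu$ are real analytic on $[0,1]$. Then a suitable $\lambda$ gives

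$$E\big(g_\lambda(0)-\mu(0)\big)^2=O\big((\log n)^{2m/\beta}/n\big).$$

Indeed, $L$ now has analytic coefficients. Applying Cauchy's estimate on $j$ nested neighborhoods gives $|L^j\mu|\le C(C_2j)^{2mj}$ on a fixed complex neighborhood of $[0,1]$. Take $N=\lceil\log n\rceil$ and $\lambda=(eC_2N)^{-2m}$. For $1\le j\le N$, the function $\lambda^jL^j\mu$ and its derivative are $O(e^{-2mj})$ on $[0,1]$, and the function vanishes at both endpoints. Hence (2.10) and (2.8) bound the bias by $C(e^{-2mN}+d_n)$. The variance is $O(1/(nb))$, with $b\asymp(\log n)^{-2m/\beta}$.

**Remark 3.** The smoothing parameters above are tuned for the endpoint, and we make no claim about their integrated error. The smoothness of $p$ is used in (2.9). Exponents $\alpha\ge2m-\frac12$ are not treated; note that $V\to\infty$ as $\beta$ decreases to $\frac12$. By symmetry, all the results hold at $t=1$ as well.

It remains to prove the three lemmas. The first is a standard sampling inequality; compare Utreras (1988).

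**Lemma 1.** *There are constants $C_0$ and $C$, depending only on $m$ and $p$, with the following property. Let $I\subset(0,1)$ be a compact interval with interior $I^\circ$, let $C_0d_n\le h\le|I|$, and let $g^{(m)}\in L^2(I)$. Then for $0\le j<m$,*

$$h^{2j}\int_I(g^{(j)})^2+h^{2j+1}\sup_I|g^{(j)}|^2\le C\left\{\int_{I^\circ}g^2\,dF_n+h^{2m}\int_I(g^{(m)})^2\right\}.$$

**Proof.** By splitting $I$ into intervals with lengths between $h$ and $2h$, we reduce to the case $|I|=h$, where it suffices to bound the supremum. Divide $I$ into $2m-1$ equal parts. The interior of each has $F_n$-mass at least $h\min p/(2m-1)-2d_n$, which is at least $ch$ if $C_0$ is large.

In each of the $m$ odd numbered parts, choose a point at which $g^2\le Ch^{-1}\int_{I^\circ}g^2dF_n$. These points are separated by at least $h/(2m-1)$. Lagrange's formula therefore bounds the derivatives of the polynomial $g_0$ which interpolates $g$ at them:

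$$h^{2j+1}\sup_I|g_0^{(j)}|^2\le C\int_{I^\circ}g^2\,dF_n .$$

By Rolle's theorem, each $(g-g_0)^{(j)}$ with $j<m$ has a zero in $I$. Repeated integration gives $\sup_I|(g-g_0)^{(j)}|^2\le h^{2m-2j-1}\int_I(g^{(m)})^2$. □

**Lemma 2.** *Suppose that $\int_0^1\tau^\alpha(g^{(m)})^2\le1$ and $|g^{(j)}(1)|\le1$ for $j<m$. Then $|g^{(j)}(\tau)|\le C\tau^{-j-\theta}$ for $j<m$ and $0<\tau\le1$.*

**Proof.** Taylor's formula about 1 and the Cauchy–Schwarz inequality give

$$|g^{(j)}(\tau)|\le C+\int_\tau^1x^{m-1-j}|g^{(m)}(x)|\,dx\le C+\left(\int_\tau^1x^{\beta-2-2j}dx\right)^{1/2}.$$

Now use $\beta-2\ge-1-2\theta$ and $\theta>0$. □

**Lemma 3.** *Let $M$ be holomorphic for $\operatorname{Re}z>\theta-1$ and bounded on closed vertical strips there. If $M$ satisfies* (2.12), *and satisfies* (2.13) *for $\operatorname{Re}z>\beta$, then $M$ is given by* (1.3).

**Proof.** The argument is modeled on Wielandt's uniqueness theorem for the gamma function. Put

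$$G(z)=\beta^{2mz/\beta}\prod_{j=0}^{m-1}\Gamma\Big(1+\frac{z-j}\beta\Big)\prod_{j=1}^m\Gamma\Big(\frac{z+j}\beta\Big).$$

Then $1/G$ is entire and $G(z)=P(z)G(z-\beta)$. Thus $T=M/G$ is holomorphic in the half plane and satisfies $T(z)=(-1)^{m-1}T(z-\beta)$. By periodicity,

$$e^{i\pi(m-1)z/\beta}\,T(z)=H(\zeta),\qquad\zeta=e^{2\pi iz/\beta},$$

for a function $H$ which is holomorphic for $\zeta\ne0$.

On a vertical strip of width $\beta$ far enough to the right, Stirling's formula gives $T(z)=O(e^{m\pi|\operatorname{Im}z|/\beta})$. Therefore $H(\zeta)=O(|\zeta|^{-1/2})$ as $\zeta\to0$, and $H(\zeta)=O(|\zeta|^{m-1/2})$ as $\zeta\to\infty$. So $H$ is a polynomial of degree at most $m-1$.

Group the integers $1,\dots,m-1$ into classes modulo $\beta$. Let $j$ be the least member of a class with $\nu$ members. For each of the other $\nu-1$ members $j'$, the factor $\Gamma(1+(z-j')/\beta)$ has a pole at $z=j$. Since also $M(j)=0$, the function $T$ vanishes at $j$ to order at least $\nu$. Different classes give different values of $\zeta$, so we have found $m-1$ zeros of $H$, counted with multiplicity. Hence $H$ is a constant multiple of $\prod_{j=1}^{m-1}(\zeta-e^{2\pi ij/\beta})$, that is,

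$$T(z)=\text{const}\cdot\prod_{j=1}^{m-1}\sin\frac{\pi(z-j)}\beta .$$

The identity $\Gamma(1+x)\sin\pi x=-\pi/\Gamma(-x)$ gives (1.3) up to a constant factor, and $M(0)=1$ determines that factor. □

## 3. Computations and examples

For each $m$, only finitely many exponents below $2m-\frac12$ are exceptional. The first cases are as follows.

| $m$ | Exceptional $\alpha$ |
|---|---|
| 2 | $3$ |
| 3 | $4,\ 5,\ 16/3$ |
| 4 | $5,\ 6,\ 13/2,\ 7,\ 29/4,\ 22/3,\ 37/5$ |

Take $m=2$. The estimator can be computed by the algorithm of Reinsch (1967), in the weighted form described by de Boor (2001). Let $N_2,\dots,N_{n-1}$ be the piecewise linear hat functions on the design points. Put $\Omega_{ij}=\int N_iN_j/w$ and

$$(\Delta v)_i=\frac{v_{i+1}-v_i}{x_{i+1}-x_i}-\frac{v_i-v_{i-1}}{x_i-x_{i-1}}.$$

Then $wg_\lambda''=\sum a_iN_i$, where the coefficients $a$ and the fitted values $v$ satisfy

$$(\Omega+n\lambda\Delta\Delta')a=\Delta y,\qquad v=y-n\lambda\Delta'a.$$

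This system is banded, so it can be solved in $O(n)$ operations. With $h=x_2-x_1$, the endpoint estimate is

$$g_\lambda(0)=v_1-x_1\left\{\frac{v_2-v_1}h-\frac{a_2}{h^2}\int_{x_1}^{x_2}\frac{(x_2-t)(t-x_1)}{w(t)}\,dt\right\}.$$

Theorems 1 and 2 give the following comparison for $p\equiv1$.

| $\alpha$ | $b$ | $M(2)$ | $V$ | Best endpoint risk over $\Sigma(s)$, $s\ge2$ |
|---|---|---|---|---|
| 0 | $\lambda^{1/4}$ | $-2$ | $3\sqrt2/4$ | $n^{-4/5}$ |
| 2 | $\lambda^{1/2}$ | $-4$ | $\pi/4$ | $n^{-4/5}$ |
| 3 | $\lambda$ | $0$ | $1$ | $n^{-2s/(2s+1)}$ |

When $M(2)\mu''(0)\ne0$, the minimum over $b$ of the leading terms of the mean squared error is proportional to $(|M(2)|V^2)^{2/5}$. The quantity in parentheses is $9/4$ for $\alpha=0$ and $\pi^2/4$ for $\alpha=2$. At the endpoint, then, the exponent $\alpha=m=2$ is slightly worse than no relaxation, by the factor $(\pi/3)^{4/5}\approx1.04$.

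The function $\mu(t)=t^2$ shows how the last two rows differ. We have

$$L\mu=4(1-6t+6t^2)\quad(\alpha=2),\qquad L\mu=12\,t(1-t)(1-5t+5t^2)\quad(\alpha=3).$$

The first equals 4 at the endpoint, in agreement with the leading bias $-4\lambda$ from Theorem 2. The second vanishes there, as do all its images under $L$.

For $\alpha=3$, formula (1.3) reduces to

$$\int_0^\infty t^zK(t)\,dt=\frac{\Gamma(1+z)^2\,\Gamma(2+z)}{\Gamma(1-z)}.$$

Thus $\int K=\int K^2=1$ and $\int t^jK=0$ for $j=1,2,\dots$. The fractional moments grow quickly, with $M(5/2)\approx54$ for example, so the gain in rate may require large samples to be seen. Asymptotically, however, Remark 2 shows that a penalty on the second derivative alone estimates an analytic function at the endpoint with mean squared error $O((\log n)^4/n)$.
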